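\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Direct Proof of the $\epsilon$-Nash Property in Mean Field LQG Games for Stochastic Integral Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the scalar mean field linear-quadratic-Gaussian (LQG) game whose states follow stochastic Volterra equations with bounded drift kernels and additive noise. Huang, Li and Wang proved, under three smallness conditions, that the controls built from a solution of the Nash certainty equivalence (NCE) equation form an $\epsilon$-Nash equilibrium. We give a short, self-contained proof with three features. First, it takes place entirely in the $N$-player game: we solve two linear equations and complete one square, with no limiting or auxiliary control problem. Second, given an NCE solution, it needs only one of the three conditions, and none when the state average is absent from the dynamics. Third, it improves $\epsilon=O(1/\sqrt N)$ to $\epsilon=O(1/N)$, whether the other players keep their control processes or their feedback rules. An example shows that this order cannot be improved in general.
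\end{abstract}

\section{Introduction}

In a large population game each agent feels the others through an aggregate, such as the average of their states. The mean field method \cite{HMC,HCM,LL} replaces this aggregate by a deterministic function, determined by a consistency condition, and lets each agent respond to that function. One must then verify that the resulting controls are nearly in equilibrium in the game with $N$ players. The customary verification compares the $N$-player cost with a limiting cost twice, once at the candidate controls and once after a deviation. Each comparison loses $O(1/\sqrt N)$; see \cite{BSYY} for linear differential systems.

Huang, Li and Wang \cite{HLW} carried out this program for states governed by stochastic Volterra equations, which include several models with delay. Their main result is the $\epsilon$-Nash theorem \cite[Theorem 3.4]{HLW}. (We use the numbering of the arXiv version.) They solve the limiting control problem through a backward stochastic Volterra equation. They then use six lemmas and a cost comparison theorem, introducing a perturbed and an auxiliary control problem and deriving a priori bounds for the deviating player.

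Two later works are closest to this theorem. Abi Jaber, Neuman and Vo{\ss} \cite{ANV} write Volterra games as games with quadratic functionals of the controls. They solve the first order conditions, which are stochastic Fredholm equations, and deduce an $\epsilon$-Nash theorem for open-loop controls. Fontana, Martini and Pham \cite{FMP} treat a different model, with a completely monotone convolution kernel and controlled diffusion. They obtain $\epsilon=O(1/\sqrt N)$ from a Markovian lift, propagation of chaos and two comparison lemmas. The rate $O(1/N)$ is known in Markovian games. It was proved by Basna, Hilbert and Kolokoltsov \cite{BHK} for finite state spaces, and by Huang and Yang \cite{HY} and Liu \cite{Liu} for linear differential systems. The last two papers analyze the Riccati equations of the $N$-player best response.

Our proof of the theorem of \cite{HLW} solves no control problem. Let $\wh u_i$ be the candidate control of player $i$, and let $R>0$ be the weight of the control in the cost. Expanding the actual cost around $\wh u_i$, we show that
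\begin{equation}\label{intro}
\J_i(\wh u_i+v,\wh u_{-i})-\J_i(\wh u_i,\wh u_{-i})\ \ge\ R\|v\|^2-2\kappa_N\|v\|\ \ge\ -\kappa_N^2/R,
\qquad \kappa_N=O(1/\sqrt N).
\end{equation}
Three observations account for this. First, the formula defining $\wh u_i$ cancels the main linear term in the expansion. Second, what remains of the linear term involves two small quantities: the fluctuation of the state average, and the effect of $v$ on that average. Each is found from one linear equation, and the two operators to be inverted lie on a single segment of coercive operators. Third, we keep the term $R\|v\|^2$, so that all deviations are handled at once and no a priori bound on $v$ is needed. For bounded drift kernels and a given NCE solution, this yields $\epsilon=O(1/N)$ under just one of the three smallness conditions of \cite{HLW}.

The model, its reduction by resolvent kernels, the NCE equation and the candidate controls are all from \cite{HLW}. Viewing a linear-quadratic cost as a functional on a Hilbert space is classical \cite[Chapter 6]{YZ}. This view is used in \cite{ANV}, and by Feng, Hu and Huang \cite{FHH} to verify asymptotic optimality in mean field teams. The last step in (\ref{intro}) is the familiar bound on the optimality gap of a strongly convex function by its squared gradient \cite{Pol}. Our contribution is to show that these tools, with the segment of operators just mentioned, suffice for the whole theorem.

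Section 2 describes the game. Section 3 states the NCE equation and contains the entire proof. Section 4 treats special cases, including an example in which $\epsilon$ is of exact order $1/N$. Section 5 comments on the scope of the argument.

\section{Problem formulation}

Fix $T>0$ and $N\ge1$. Let $W_1,\dots,W_N$ be independent scalar Brownian motions, with augmented natural filtration $(\mathcal F_t)$. Let $H=L^2_{\mathcal F}(0,T;\mathbb R)$ be the Hilbert space of square integrable progressively measurable processes, with
\[
\ip{x}{y}=\E\int_0^Tx(t)y(t)\,dt,\qquad \|x\|^2=\ip xx .
\]
We regard $L^2(0,T)$ as the subspace of deterministic elements. For any family $y_1,\dots,y_N$ we write $y^N=\frac1N\sum_jy_j$.

Player $j$ chooses a control $u_j\in H$. Its state satisfies
\begin{align}\label{state}
x_j(t)={}&\varphi(t)+\int_0^tb(t,s)x_j(s)\,ds+\int_0^tf(t,s)x^N(s)\,ds\nonumber\\
&+\int_0^tc(t,s)u_j(s)\,ds+\int_0^t\sigma(t,s)\,dW_j(s),
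\end{align}
and its cost is
\begin{equation}\label{cost}
\J_j(u_j,u_{-j})=\|x_j-\gamma x^N-\eta\|^2+R\|u_j\|^2 .
\end{equation}
Here $R>0$, $\gamma$ and $\eta$ are constants, and $u_{-j}$ lists the other controls.

Throughout, the coefficients are deterministic and do not depend on $N$. The kernels $b,c,f$ are bounded and measurable on $\Delta=\{(t,s):0\le s\le t\le T\}$, while $\sigma\in L^2(\Delta)$ and $\varphi\in L^2(0,T)$. The letter $M$ denotes a constant that may vary between occurrences but never depends on $N$, on the player or on the deviation.

\section{NCE equation and asymptotic equilibrium analysis}

\subsection{NCE equation}

For a bounded kernel $k$ on $\Delta$, put $(V_ky)(t)=\int_0^tk(t,s)y(s)\,ds$. This operator on $H$ has norm at most $T\sup|k|$. By Fubini's theorem and the tower property, its adjoint is
\[
(V_k^*y)(t)=\E^{\mathcal F_t}\!\int_t^Tk(s,t)y(s)\,ds .
\]
The kernel of $V_k^n$ is bounded by $(\sup|k|)^nT^{n-1}/(n-1)!$. The sum of these kernels over $n\ge1$ is therefore a bounded kernel $P_k$, the resolvent kernel, and $(I-V_k)^{-1}=I+V_{P_k}$.

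Let $\xi_j(t)=\int_0^t\sigma(t,s)\,dW_j(s)$, and define
\begin{align*}
\wh\varphi&=(I-V_b)^{-1}\varphi, & F&=(I-V_b)^{-1}V_f, & G&=(I-F)^{-1},\\
\wh\sigma_j&=(I-V_b)^{-1}\xi_j, & C&=(I-V_b)^{-1}V_c, & K&=R^{-1}CC^* .
\end{align*}
Here $F=V_{\wh f}$, $C=V_{\wh c}$ and $GC=V_{\widetilde c}$, with the bounded kernels
\begin{gather*}
\wh f(t,s)=f(t,s)+\int_s^tP_b(t,r)f(r,s)\,dr,\qquad
\wh c(t,s)=c(t,s)+\int_s^tP_b(t,r)c(r,s)\,dr,\\
\widetilde c(t,s)=\wh c(t,s)+\int_s^tP_{\wh f}(t,r)\,\wh c(r,s)\,dr .
\end{gather*}
In particular $G$ exists, and $F,C,G,K$ are bounded uniformly in $N$. By the It\^o isometry the $\xi_j$ are orthogonal in $H$, each with norm $\|\sigma\|_{L^2(\Delta)}$. Hence
\begin{equation}\label{noise}
\|\wh\sigma_j\|\le M,\qquad \|\wh\sigma^N\|\le M/\sqrt N .
\end{equation}

Applying $(I-V_b)^{-1}$ to (\ref{state}) gives the equivalent system
\begin{equation}\label{opstate}
x_j=\wh\varphi+\wh\sigma_j+Fx^N+Cu_j,\qquad 1\le j\le N .
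\end{equation}
For given controls it has exactly one solution, obtained by inserting $x^N=G(\wh\varphi+\wh\sigma^N+Cu^N)$.

The NCE equation of \cite{HLW}, for an unknown $\wh a\in L^2(0,T)$, is
\begin{equation}\label{nce}
\wh a=\wh\varphi+F\wh a-K(\wh a-\gamma\wh a-\eta).
\end{equation}
On deterministic functions $K$ is the integral operator with kernel $R^{-1}\int_0^{s\wedge t}\wh c(t,r)\wh c(s,r)\,dr$, so this equation does not involve $N$. Given a solution $\wh a$, the control rule of \cite{HLW} is
\begin{equation}\label{rule}
u_j=-R^{-1}C^*(x_j-\gamma\wh a-\eta),
\end{equation}
that is,
\[
u_j(t)=-\frac1R\,\E^{\mathcal F_t}\!\int_t^T\wh c(s,t)\big[x_j(s)-\gamma\wh a(s)-\eta\big]ds .
\]
Here $x_j$ is the actual state in the $N$-player game. The rule is thus implicit, and we shall prove that it determines the controls.

Besides the existence of $\wh a$, we need the following coercivity condition.

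\medskip\noindent
\textbf{(H)} There is $\delta\in(0,1]$, independent of $N$, such that $\ip{y}{(I+GK)y}\ge\delta\|y\|^2$ for all $y\in H$.
\medskip

It follows from one of the hypotheses of \cite[Theorem 3.4]{HLW}, namely (\ref{small}) below.

\begin{lemma}\label{lem:small}
Condition {\rm(H)} holds with $\delta=1-1/\sqrt3$ if
\begin{equation}\label{small}
T\int_0^T\!\!\int_0^T\!\!\int_0^{s\wedge t}|\widetilde c(t,r)\,\wh c(s,r)|^2\,dr\,ds\,dt<\frac{R^2}{3}.
\end{equation}
\end{lemma}

\begin{proof}
The Jensen and Cauchy--Schwarz inequalities give $\E|(C^*y)(r)|^2\le\|y\|^2\int_r^T\wh c(s,r)^2ds$. Since $RGK=V_{\widetilde c}\,C^*$, another use of Cauchy--Schwarz gives
\[
R^2\|GKy\|^2\le T\int_0^T\!\!\int_0^t\widetilde c(t,r)^2\,\E|(C^*y)(r)|^2\,dr\,dt\le\frac{R^2}3\|y\|^2 .
\]
Thus $\|GK\|\le1/\sqrt3$, which implies (H).
\end{proof}

\subsection{Asymptotic equilibrium analysis}

In this subsection we fix a solution $\wh a\in L^2(0,T)$ of (\ref{nce}) and assume (H). We write $\wh x_j,\wh u_j$ for the states and controls when every player follows (\ref{rule}). They are constructed in Lemma \ref{lem:eq}.

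\begin{definition}
Suppose player $i$ switches to a control $u_i\in H$. Its cost $\J_i(u_i,\wh u_{-i})$ can be computed under either of two conventions:
\begin{itemize}
\item[(a)] each player $j\ne i$ keeps the process $\wh u_j$;
\item[(b)] each player $j\ne i$ keeps the rule (\ref{rule}), applied to its new state.
\end{itemize}
Under a given convention, $(\wh u_1,\dots,\wh u_N)$ is an \emph{$\epsilon$-Nash equilibrium} if $\J_i(u_i,\wh u_{-i})\ge\J_i(\wh u_i,\wh u_{-i})-\epsilon$ for all $i$ and all $u_i\in H$.
\end{definition}

The definition in \cite{HLW} is phrased as in (a), while the proof there uses (b). We treat both.

The equations to be solved involve the segment of operators
\[
S_\theta=(1-\theta)(I+K)+\theta(I+GK),\qquad 0\le\theta\le1 .
\]
Since $\ip{y}{Ky}=R^{-1}\|C^*y\|^2\ge0$, condition (H) gives $\ip{y}{S_\theta y}\ge\delta\|y\|^2$. Hence both $S_\theta$ and $S_\theta^*$ are bounded below by $\delta$. So $S_\theta$ is injective with closed and dense range, and
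\begin{equation}\label{inv}
\|S_\theta^{-1}\|\le1/\delta,\qquad 0\le\theta\le1 .
\end{equation}
In particular $S_0=I+K$ is invertible. We first estimate the fluctuation of the state average.

\begin{lemma}\label{lem:eq}
The system {\rm(\ref{opstate})}, with every player following {\rm(\ref{rule})}, has a unique solution $(\wh x_j,\wh u_j)_{1\le j\le N}$ in $H$. With $e=\wh x^N-\wh a$,
\[
\|e\|\le M/\sqrt N,\qquad \|\wh x_j\|\le M .
\]
\end{lemma}

\begin{proof}
Insert (\ref{rule}) into (\ref{opstate}) and subtract (\ref{nce}). The system becomes
\begin{equation}\label{centered}
(I+K)(\wh x_j-\wh a)=Fe+\wh\sigma_j,\qquad 1\le j\le N,
\end{equation}
with the constraint $e=\wh x^N-\wh a$. For any $e\in H$, equation (\ref{centered}) determines the $\wh x_j$. Averaging shows that the constraint holds if and only if $(I-F+K)e=\wh\sigma^N$, that is,
\begin{equation}\label{eq:e}
S_1e=G\wh\sigma^N .
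\end{equation}
Existence and uniqueness follow from (\ref{inv}). By (\ref{noise}) and (\ref{inv}), equation (\ref{eq:e}) gives the bound on $e$, and then (\ref{centered}) gives the bound on $\wh x_j$.
\end{proof}

Next we estimate the effect of one player on the average.

\begin{lemma}\label{lem:dev}
Let player $i$ use $\wh u_i+v$, where $v\in H$. Under either convention the new states $x_j$ exist and are unique in $H$. With $d=x^N-\wh x^N$,
\[
x_i-\wh x_i=Cv+Fd,\qquad \|d\|\le\frac MN\|v\| .
\]
\end{lemma}

\begin{proof}
Put $y_j=x_j-\wh x_j$, so that $d=y^N$. By (\ref{opstate}), the equation of player $i$ is $y_i=Cv+Fd$.

Under (a), the other equations are $y_j=Fd$. Then $d=y^N$ is equivalent to $d=GCv/N$, and we are done.

Under (b), the other equations are $y_j=Fd-Ky_j$. They say that $y_j=w$ for all $j\ne i$, where $w=(I+K)^{-1}Fd$. With $\theta=1-1/N$, the definition of $w$ and the constraint $d=y^N$ are equivalent to
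\[
(I+K)w=Fd,\qquad d=G\Big(\frac1NCv-\theta Kw\Big).
\]
Insert the second equation into the first. Since $FG=G-I$, the first becomes
\[
S_\theta w=\frac1NFGCv .
\]
By (\ref{inv}) this has a unique solution, and $\|w\|\le M\|v\|/N$. The second equation then determines $d$ and gives its bound.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let the coefficients be as in Section 2, and let $\wh a\in L^2(0,T)$ solve the NCE equation {\rm(\ref{nce})}. Assume {\rm(\ref{small})}, or more generally {\rm(H)}. Then for every $N\ge1$ and $1\le i\le N$, under either convention,
\[
\J_i(\wh u_i,\wh u_{-i})-\epsilon_N\le\inf_{u_i\in H}\J_i(u_i,\wh u_{-i})\le\J_i(\wh u_i,\wh u_{-i}),
\qquad \epsilon_N=M\Big(\frac{\gamma^2}{N}+\frac1{N^2}\Big).
\]
\end{theorem}

\begin{proof}
The second inequality follows by taking $u_i=\wh u_i$. For the first, let $u_i=\wh u_i+v$, take $e$ and $d$ from Lemmas \ref{lem:eq} and \ref{lem:dev}, and put
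\[
z=\wh x_i-\gamma\wh x^N-\eta,\qquad q=Fd-\gamma d .
\]
By those lemmas,
\begin{equation}\label{bounds}
\|z\|\le M,\qquad \|e\|\le M/\sqrt N,\qquad \|q\|\le M\|v\|/N,
\end{equation}
and the deviation changes $z$ into $z+Cv+q$. The rule (\ref{rule}) reads $R\wh u_i=-C^*(z+\gamma e)$, so that $\ip{z}{Cv}+R\ip{\wh u_i}{v}=-\gamma\ip{e}{Cv}$. Expanding the two squares in (\ref{cost}), we obtain
\begin{equation}\label{identity}
\J_i(\wh u_i+v,\wh u_{-i})-\J_i(\wh u_i,\wh u_{-i})
=\|Cv+q\|^2+R\|v\|^2+2\ip zq-2\gamma\ip{e}{Cv}.
\end{equation}
By (\ref{bounds}), the right side is at least
\[
R\|v\|^2-2\kappa_N\|v\|\ \ge\ -\frac{\kappa_N^2}{R},
\qquad\text{where }\ \kappa_N=M\Big(\frac{|\gamma|}{\sqrt N}+\frac1N\Big).\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.4]{HLW}. That theorem assumes bounded coefficients with $\varphi,b,c,f$ continuous in $t$, a unique continuous NCE solution, and three inequalities. The first is (\ref{small}), called there the case $A=\wh f$, $B=\wh c$. The second is (\ref{small}) with $\wh c$ in place of $\widetilde c$. The third bounds $N$ from below in terms of $R$ and the kernels. We have not used the second or third inequality, the continuity, or the uniqueness of $\wh a$. The proof in \cite{HLW} gives $\epsilon=O(1/\sqrt N)$.
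\end{remark}

\section{Special cases}

\subsection{The case of uncoupled dynamics}

When the players interact only through their costs, no smallness condition is needed.

\begin{theorem}\label{uncoupled}
Let $f=0$. For all $T,R>0$, the conclusion of Theorem \ref{main} holds for every solution $\wh a\in L^2(0,T)$ of {\rm(\ref{nce})}. If $\gamma\le1$, there is exactly one such solution.
\end{theorem}

\begin{proof}
Here $G=I$ and $K\ge0$, so (H) holds with $\delta=1$. Equation (\ref{nce}) reads $(I+(1-\gamma)K)\wh a=\wh\varphi+K\eta$. For $\gamma\le1$ the operator on the left is coercive on $L^2(0,T)$, hence invertible.
\end{proof}

The three models of \cite[Section 4]{HLW} are linear stochastic differential equations without delay, with delay in the state, and with delay in the control. Each is put there in the form (\ref{state}), with bounded kernels and $f=0$. The integral smallness conditions in Theorems 4.2, 4.4 and 4.6 of \cite{HLW} can therefore be omitted.

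\subsection{A stochastic differential equation with error of order $1/N$}

Take $\varphi=\eta=0$, $b=f=0$ and $c=\sigma=R=1$, so that $dx_j=u_j\,dt+dW_j$ and $x_j(0)=0$. Then $\wh a=0$ solves (\ref{nce}), and Theorem \ref{uncoupled} applies.

\begin{theorem}
In this example, let $\gamma\ne0$. There is $m>0$ such that, for all sufficiently large $N$ and under either convention,
\[
\inf_{u_i\in H}\J_i(u_i,\wh u_{-i})\le\J_i(\wh u_i,\wh u_{-i})-\frac mN .
\]
\end{theorem}

\begin{proof}
Equation (\ref{eq:e}) reads $(I+CC^*)e=W^N$. Hence $g=C^*e$ satisfies $(I+C^*C)g=C^*W^N$. The process $(C^*W^N)(t)=(T-t)W^N(t)$ has squared norm $T^4/(12N)$, and $I\le I+C^*C\le(1+T^2)I$. Therefore
\[
\frac{T^2}{(1+T^2)\sqrt{12N}}\le\|g\|\le\frac{T^2}{\sqrt{12N}} .
\]
By (\ref{bounds}), there is $M_0>0$, independent of $N$ and $v$, such that the right side of (\ref{identity}) is at most
\[
M_0\|v\|^2+\frac{M_0}{N}\|v\|-2\gamma\ip gv .
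\]
For $v=\gamma g/M_0$ this equals $-\gamma^2\|g\|^2/M_0+|\gamma|\,\|g\|/N$. The first term is negative and of exact order $1/N$, while the second is $O(N^{-3/2})$.
\end{proof}

This deviation uses the noises of all the players, as is allowed here and in \cite{HLW}.

\section{Concluding remark}

Once the state equation is in the form (\ref{opstate}), the proof uses only the boundedness of $F$, $G$ and $C$, the noise estimate (\ref{noise}), condition (H) and the existence of an NCE solution. Time plays no further role, which is why memory and delay cause no extra work. The form (\ref{opstate}) does rely on additive noise. We make no claim for models in which the state or the control enters the diffusion coefficient, such as that of \cite{FMP}.

\end{document}
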